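# Variance Constrained Social Distancing Games: A Short Proof of the Characterization of Non-singular Equilibria

Claude

*Autonomous unpublished manuscript*

**Summary.** Kordonis, Lagos and Papavassilopoulos introduced a Generalized Nash Equilibrium (GNE) for a social distancing game in which a continuum of players, of two types and with actions constant in time, share a bound on the variance of their costs. Their main result concerns action distributions at which the bound is attained and each type can lower the variance to first order. Such distributions form a GNE exactly when no deviation supported on at most two actions lowers both the deviators' cost and, to first order, the variance. We give a short, self-contained proof for arbitrary Borel distributions, including the well-posedness and differentiability statements on which the result rests. After one integration in time, the epidemic is a system of two scalar differential equations, and the derivative of the variance has an explicit formula. A single infimum then gives a Lagrange multiplier, from which the characterization follows.

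## 1 Introduction

The course of an epidemic depends on how much people meet, and people differ in this respect. A compartmental model with a continuum of activity levels has infinitely many equations. Under separable mixing, however, it can be described through the cumulative force of infection. This idea goes back to Kermack and McKendrick [2] and has been used for heterogeneous populations by several authors [3,4]. Diekmann and Inaba [5] develop it systematically and call the resulting equations the *integrated form* of the model.

When individuals choose their activity levels, the model becomes a game [6,7,8], and a constraint shared by the players makes it a generalized game. Multiplier conditions for such games are classical when there are finitely many players [9,10]. A continuum of players with convex shared constraints is treated in [11].

Kordonis, Lagos and Papavassilopoulos [1] model inequality aversion by a non-convex constraint, namely a bound on the variance of the costs. Their main theorem, Corollary 4 of [1], characterizes the non-singular equilibria at which this bound is attained. Their proof, the only one we know of, has three parts. The epidemic is first solved in a Banach space of functions. The variance is then differentiated, using the sensitivity theorem of Banks and Nguyen [12] and the transition operator of an infinite-dimensional linear system. Finally, a general deviation is perturbed, approximated by a finite sum, and reduced to two terms.

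In this work we shorten all three parts. The epidemic is solved in the plane. Its derivative comes from differentiating one scalar product. The last part becomes a few lines about two real functions, with no discretization. The only results we assume are the Picard–Lindelöf theorem in $\mathbb R^2$, Gronwall's inequality, Taylor's formula and Fubini's theorem.

The devices themselves are known. The planar system is a two-type instance of the integrated form of [5], and the adjoint equation is standard in optimal control [13]. Choosing an extremal ratio is the basic step of Fourier–Motzkin elimination and of the Hahn–Banach theorem, and Appendix C of [1] also uses one for its finite sums. The two-point reduction could instead be deduced from the Fenchel–Bunt refinement of Carathéodory's theorem [14] or from the theory of moment sets [15], and the multiplier from a theorem of the alternative [16]. We need none of these three results. Our contribution is the resulting elementary proof of the whole characterization, with explicit formulas for the variance derivative and the multiplier.

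Section 2 recalls the model and states its planar form. Section 3 states the derivative formula and derives the characterization, and Section 4 concludes. The three supporting statements are proved in the Appendix. Statement numbers of [1] refer to its arXiv version.

## 2 Mathematical Model

The model is that of [1]. There are two types of players, $j=1,2$, of masses $n_1,n_2>0$, and we put $n=n_1+n_2$. Each player picks an action $u\in U=[u_m,u_M]\subset[0,1]$ and keeps it throughout $[0,T]$. The actions of type $j$ are distributed according to a positive Borel measure $\mu_j$ on $U$ of mass $n_j$. We write $\bar\mu_j=\mu_j/n_j$ and $\bar u_j=\int u\,\bar\mu_j(du)$.

Fix $r>0$, $\alpha_1,\alpha_2\ge0$ and $I_0\in[0,1]$. A player of type $j$ with action $u$ is susceptible with probability $S_{ju}(t)$ and infected with probability $I_{ju}(t)$, where
$$
\dot S_{ju}=-ruS_{ju}I^f,\qquad \dot I_{ju}=ruS_{ju}I^f-\alpha_jI_{ju},\qquad \dot z=I^f=\sum_{k=1}^2\int vI_{kv}\,\mu_k(dv),\tag{1}
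$$
$$
S_{ju}(0)=1-I_0,\qquad I_{ju}(0)=I_0,\qquad z(0)=0.\tag{2}
$$
A solution is a family of absolutely continuous functions of $t$ for which $I^f$ is defined, (2) holds, and each equation in (1) holds almost everywhere.

Let
$$
P(u,x)=1-(1-I_0)e^{-ux},\qquad \Psi_j(x)=r\int uP(u,x)\,\mu_j(du).
$$
These functions are smooth. With subscripts $x$ denoting derivatives,
$$
0\le P\le1,\qquad |P_x|\le1,\qquad |P_{xx}|\le1\qquad\text{on }U\times[0,\infty).\tag{3}
$$
The planar system is
$$
\dot y_j=-\alpha_jy_j+\Psi_j(y_1+y_2),\qquad y_j(0)=0,\qquad j=1,2.\tag{4}
$$

**Proposition 1.** *System (4) has a unique solution on $[0,T]$, and $y_1,y_2\ge0$. Problem (1)–(2) also has a unique solution. It is $C^1$ in $t$ and jointly continuous in $(t,u)$, and it satisfies*
$$
rz=Z,\qquad S_{ju}=1-P(u,Z),\qquad\text{where }Z=y_1+y_2.
$$

*Proof:* See Appendix A. $\square$

Put $F=Z(T)$. A player with action $u$ has been infected by time $T$ with probability $P(u,F)$. If she is of type $j$, her cost is
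$$
J_j(u)=G_jP(u,F)-u(s_{j1}\bar u_1+s_{j2}\bar u_2).\tag{5}
$$
The constant $G_j$ measures the severity of an infection, and the constants $s_{jk}$ measure the value of social contact. The dependence of $Z$, $F$ and $J_j$ on $(\mu_1,\mu_2)$ is left implicit.

**Remark 1.** We do not use the assumptions $G_2>G_1$ and $s_{jk}\ge0$ of [1]. Equation (1) of [1] prints the rate $\alpha_1$ for both types, while its equation (5) uses $\alpha_j$. Both readings are covered here.

## 3 The Variance Constrained Game

The mean cost, the centered costs and the variance are
$$
\bar J=\frac1n\sum_k\int J_k\,d\mu_k,\qquad D_k=J_k-\bar J,\qquad V=\frac1n\sum_k\int D_k^2\,d\mu_k .
$$
A single player cannot affect $V$, so deviations are made by small groups. Suppose that players of type $j$, of total mass $\varepsilon\in(0,n_j]$, switch to a probability measure $\nu$ on $U$. Then $\mu_j$ becomes $\mu_j+\varepsilon\delta$, where $\delta=\nu-\bar\mu_j$. This is again a positive measure of mass $n_j$. The distribution of the other type is unchanged. A superscript $\varepsilon$ marks quantities evaluated after the switch.

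To describe the effect of the switch, let $(p_1,p_2)$ solve the linear adjoint system
$$
\dot p_k=\alpha_kp_k-p_1\Psi_1'(Z)-p_2\Psi_2'(Z),\qquad p_k(T)=1,\qquad k=1,2,\tag{6}
$$
and define
$$
\varphi_j(u)=ru\int_0^Tp_j(t)P(u,Z(t))\,dt,
$$
$$
a=2\sum_kG_k\int D_k(v)P_x(v,F)\,\mu_k(dv),\qquad b_j=\frac2{n_j}\sum_ks_{kj}\int vD_k(v)\,\mu_k(dv).
$$
None of these depends on $\nu$.

**Lemma 1.** *For every pair $(\mu_1,\mu_2)$, every type $j$ and every probability measure $\nu$, the following hold.*

*(i) The change in the deviators' mean cost has the limit*
$$
\mathcal K^j\delta:=\lim_{\varepsilon\downarrow0}\left(\int J_j^\varepsilon\,d\nu-\int J_j\,d\bar\mu_j\right)=\int J_j\,d\delta .
$$

*(ii) The variance has the directional derivative*
$$
\mathcal L^j\delta:=\lim_{\varepsilon\downarrow0}\frac{V^\varepsilon-V}{\varepsilon}=\int f_j\,d\delta,\qquad f_j(u)=\frac{D_j(u)^2+a\varphi_j(u)-b_ju}{n}.
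$$

*The functions $J_j$ and $f_j$ are continuous, so both integrals define linear functionals that are bounded in the total variation norm.*

*Proof:* See Appendix B. $\square$

The next two definitions are those of [1].

**Definition 1 (GNE).** A pair $(\mu_1,\mu_2)$ is a GNE for the constraint $V\le C$ in either of two cases:

(i) $V<C$, and $\mathcal K^j\delta\ge0$ for both $j$ and all $\nu$;

(ii) $V=C$, and $\mathcal K^j\delta<0$ implies $\mathcal L^j\delta>0$, for both $j$ and all $\nu$.

**Definition 2 (non-singular GNE).** A pair is *variance stationary* if, for at least one type $j$, we have $\mathcal L^j\delta\ge0$ for all $\nu$. A GNE that is not variance stationary is *non-singular*.

Let $\mathrm d_u$ be the Dirac measure at $u$, and put
$$
g_j^{\mathcal K}(u)=\mathcal K^j(\mathrm d_u-\bar\mu_j),\qquad g_j^{\mathcal L}(u)=\mathcal L^j(\mathrm d_u-\bar\mu_j).
$$
By Lemma 1, these are the functions $J_j$ and $f_j$ minus their $\bar\mu_j$-means. Hence
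$$
\mathcal K^j\delta=\int g_j^{\mathcal K}\,d\nu,\qquad \mathcal L^j\delta=\int g_j^{\mathcal L}\,d\nu.\tag{7}
$$
What remains is a statement about two real functions.

**Proposition 2.** *Let $g,h:U\to\mathbb R$ be bounded Borel functions, and suppose that $h$ takes a negative value. The following are equivalent.*

*(a) Every probability measure $\nu$ with $\int g\,d\nu<0$ has $\int h\,d\nu>0$.*

*(b) No probability measure makes both integrals negative.*

*(c) No probability measure supported on at most two points makes both integrals negative.*

*(d) There is a $\lambda\ge0$ such that $g+\lambda h\ge0$ on $U$.*

*When these hold, one may take $\lambda=\inf\{g(v)/|h(v)|:h(v)<0\}$.*

*Proof:* See Appendix C. $\square$

**Theorem 1.** *Suppose that $V(\mu_1,\mu_2)=C$ and that $(\mu_1,\mu_2)$ is not variance stationary. The following are equivalent.*

*(a) The pair $(\mu_1,\mu_2)$ is a GNE.*

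*(b) There are no $j$ and $\nu$ with $\mathcal K^j\delta<0$ and $\mathcal L^j\delta<0$.*

*(c) For $j=1,2$, all $u',u''\in U$ and all $\rho\in[0,1]$,*
$$
\rho g_j^{\mathcal K}(u')+(1-\rho)g_j^{\mathcal K}(u'')<0\ \Longrightarrow\ \rho g_j^{\mathcal L}(u')+(1-\rho)g_j^{\mathcal L}(u'')\ge0 .
$$

*(d) There are $\lambda_1,\lambda_2\ge0$ such that $g_j^{\mathcal K}+\lambda_jg_j^{\mathcal L}\ge0$ on $U$ for $j=1,2$.*

*Proof:* Since the pair is not variance stationary, (7) shows that each $g_j^{\mathcal L}$ takes a negative value. Apply Proposition 2 to $(g,h)=(g_j^{\mathcal K},g_j^{\mathcal L})$ for $j=1,2$, and use (7). $\square$

**Remark 2.** The equivalence of (a) and (c) is Corollary 4 of [1]. There, $V=C$ is a standing assumption made just before Proposition 3. The equivalence of (a) and (b) is the content of Lemma 2 of [1]. The other values of $V$ need no argument. A pair with $V>C$ is not a GNE, and by (7) a pair with $V<C$ is a GNE exactly when $g_1^{\mathcal K},g_2^{\mathcal K}\ge0$ on $U$.

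Proposition 2 also has consequences for arbitrary pairs. Part (i) below is Proposition 3 of [1]. Part (ii) covers variance stationary pairs as well, provided that the strict inequality of Definition 1 is kept.

**Corollary 1.** *Let $(\mu_1,\mu_2)$ be any pair.*

*(i) If some $\nu$ has $\mathcal K^j\delta<0$ and $\mathcal L^j\delta<0$, then so does some $\nu$ supported on at most two points.*

*(ii) The pair is a GNE if and only if it satisfies Definition 1 with $\nu$ restricted to measures supported on at most two points.*

*Proof:* In (i), the function $g_j^{\mathcal L}$ takes a negative value, so the implication (c)$\Rightarrow$(b) of Proposition 2 applies.

In (ii), only sufficiency needs proof. If $V<C$, Dirac measures give $g_j^{\mathcal K}\ge0$. Let $V=C$ and fix $j$. If $g_j^{\mathcal L}$ takes a negative value, use (c)$\Rightarrow$(a) of Proposition 2. Otherwise, any $\nu$ with $\mathcal L^j\delta\le0$ is concentrated on $\{g_j^{\mathcal L}=0\}$. Dirac measures give $g_j^{\mathcal K}\ge0$ on this set, so $\mathcal K^j\delta\ge0$. $\square$

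**Remark 3.** One forward solution of (4) and one backward solution of (6) give $g_j^{\mathcal L}(u)$, by quadrature, for both types and all actions. The procedure in Appendix D of [1] solves a new linearized system for each tested action. With the explicit multiplier, condition (d) of Theorem 1 is a test over single actions rather than triples $(u',u'',\rho)$.

## 4 Conclusion

We reproved the characterization in [1] of the non-singular equilibria at which the variance bound is attained, starting from the epidemic equations and keeping arbitrary Borel action distributions. The proof consists of a planar system, its adjoint and one infimum.

The planar reduction depends on the actions being constant in time. It would be interesting to find a similarly short treatment of a variance constraint when actions vary over time, as they do in [8].

## Appendix A: Proof of Proposition 1

In (4), replace $\Psi_j(x)$ by $\Psi_j(\max\{x,0\})$. By (3), the new system is globally Lipschitz, so it has a solution on $[0,T]$. This solution satisfies $\dot y_j\ge-\alpha_jy_j$, hence is non-negative and solves (4) itself. It is the only solution of (4), because the right-hand side of (4) is smooth.

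For a continuous function $q$, let $(E_jq)(t)=\int_0^te^{-\alpha_j(t-s)}q(s)\,ds$. This is the solution of $\dot\xi=-\alpha_j\xi+q$ with $\xi(0)=0$. Take any absolutely continuous $Z=rz$ with $Z(0)=0$, and write $\dot Z$ in place of $rI^f$ in the first two equations of (1). For each $u$ these equations are linear, and their unique solution with the data (2) is
$$
S_{ju}=1-P(u,Z),\qquad I_{ju}=P(u,Z)-\alpha_jE_jP(u,Z)=\frac d{dt}E_jP(u,Z).\tag{8}
$$
Indeed, (8) gives the correct initial values, $\dot S_{ju}=-u\dot ZS_{ju}$ and $\dot I_{ju}=-\dot S_{ju}-\alpha_jI_{ju}$.

The functions (8) are jointly continuous in $(t,u)$. By Fubini's theorem, the remaining equation $Z(t)=r\int_0^tI^f(s)\,ds$ reads
$$
Z=E_1\Psi_1(Z)+E_2\Psi_2(Z).
$$
This holds exactly when $Z=y_1+y_2$ for a solution of (4), namely $y_j=E_j\Psi_j(Z)$. There is exactly one such $Z$. It is $C^1$, so the functions (8) are $C^1$ in $t$. $\square$

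## Appendix B: Proof of Lemma 1

The continuity of $J_j$ and $f_j$ is clear from their formulas. All $O(\cdot)$ terms below are uniform in $t\in[0,T]$ and $v\in U$.

*The epidemic.* Let $w=y^\varepsilon-y$, $W=w_1+w_2$ and $\Theta(x)=r\int uP(u,x)\,\delta(du)$. Subtracting the two instances of (4) gives
$$
\dot w_k=-\alpha_kw_k+\Psi_k(Z+W)-\Psi_k(Z)+\varepsilon\mathbf 1_{\{k=j\}}\Theta(Z+W),\qquad w(0)=0 .
$$
Both $Z$ and $Z+W=Z^\varepsilon$ are non-negative, so (3) gives $|\dot w|\le c(|w|+\varepsilon)$ with $c$ independent of $\varepsilon$. By Gronwall's inequality, $w=O(\varepsilon)$. Taylor's formula and (3) then give
$$
\dot w_k=-\alpha_kw_k+\Psi_k'(Z)W+\varepsilon\mathbf 1_{\{k=j\}}\Theta(Z)+O(\varepsilon^2).
$$
When we differentiate $p_1w_1+p_2w_2$ using (6), the terms linear in $w$ cancel:
$$
\frac d{dt}(p_1w_1+p_2w_2)=\varepsilon p_j\Theta(Z)+O(\varepsilon^2).
$$
Integrate over $[0,T]$. Since $w(0)=0$ and $p_1(T)=p_2(T)=1$, Fubini's theorem gives
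$$
F^\varepsilon-F=W(T)=\varepsilon\int\varphi_j\,d\delta+O(\varepsilon^2).\tag{9}
$$

*The costs.* The mean action $\bar u_j$ changes by $(\varepsilon/n_j)\int u\,\delta(du)$, and the other mean action is unchanged. By (5) and (9),
$$
\Delta_k(v):=J_k^\varepsilon(v)-J_k(v)=\varepsilon\int\left[G_kP_x(v,F)\varphi_j(u)-\frac{s_{kj}}{n_j}vu\right]\delta(du)+O(\varepsilon^2).\tag{10}
$$
In particular $\Delta_k=O(\varepsilon)$. This proves (i), and it also gives $\bar J^\varepsilon-\bar J=O(\varepsilon)$.

*The variance.* Compute the new variance around the old mean $\bar J$:
$$
\begin{aligned}
nV^\varepsilon&=\sum_k\int(D_k+\Delta_k)^2\,d\mu_k^\varepsilon-n(\bar J^\varepsilon-\bar J)^2\\
&=nV+\varepsilon\int D_j^2\,d\delta+2\sum_k\int D_k\Delta_k\,d\mu_k+O(\varepsilon^2).
\end{aligned}
$$
By (10) and the definitions of $a$ and $b_j$,
$$
2\sum_k\int D_k\Delta_k\,d\mu_k=\varepsilon\int\big(a\varphi_j(u)-b_ju\big)\,\delta(du)+O(\varepsilon^2).
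$$
This proves (ii). $\square$

## Appendix C: Proof of Proposition 2

The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate. If (d) holds and $\int g\,d\nu<0$, then $\lambda\int h\,d\nu\ge-\int g\,d\nu>0$, which gives (a).

Assume (c). Dirac measures show that $g\ge0$ on the non-empty set $\{h<0\}$. Hence
$$
\lambda=\inf_{h(v)<0}\frac{g(v)}{|h(v)|}
$$
lies in $[0,\infty)$, and $g+\lambda h\ge0$ on that set.

Now let $h(u)\ge0$ and $h(v)<0$. For every $\tau>h(u)/|h(v)|$, the measure $(\mathrm d_u+\tau\mathrm d_v)/(1+\tau)$ gives $h$ a negative integral, so (c) yields $g(u)+\tau g(v)\ge0$. Letting $\tau$ decrease to $h(u)/|h(v)|$, we obtain
$$
g(u)+h(u)\,\frac{g(v)}{|h(v)|}\ge0 .
$$
Taking the infimum over $v$ gives $g(u)+\lambda h(u)\ge0$. This proves (d). $\square$

## References

1. Kordonis I, Lagos A-R, Papavassilopoulos GP. Nash social distancing games with equity constraints: how inequality aversion affects the spread of epidemics. arXiv:2009.00146, 2020.
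2. Kermack WO, McKendrick AG. A contribution to the mathematical theory of epidemics. *Proc. Roy. Soc. London A* 1927; 115: 700–721.
3. Novozhilov AS. Epidemiological models with parametric heterogeneity: deterministic theory for closed populations. arXiv:1202.2448, 2012.
4. Almeida L, Bliman P-A, Nadin G, Perthame B, Vauchelet N. Final size and convergence rate for an epidemic in heterogeneous population. arXiv:2010.15410, 2020.
5. Diekmann O, Inaba H. A systematic procedure for incorporating separable static heterogeneity into compartmental epidemic models. arXiv:2207.02339, 2022.
6. Reluga TC. Game theory of social distancing in response to an epidemic. *PLoS Comput. Biol.* 2010; 6(5).
7. Huang Y, Zhu Q. Game-theoretic frameworks for epidemic spreading and human decision making: a review. arXiv:2106.00214, 2021.
8. Kordonis I, Lagos A-R, Papavassilopoulos GP. Dynamic games of social distancing during an epidemic: analysis of asymmetric solutions. arXiv:2105.12431, 2021.
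9. Rosen JB. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 1965; 33: 520–534.
10. Facchinei F, Kanzow C. Generalized Nash equilibrium problems. *Ann. Oper. Res.* 2010; 175: 177–211.
11. Jacquot P, Wan C. Nonatomic aggregative games with infinitely many types. arXiv:1906.01986, 2019.
12. Banks HT, Nguyen HK. Sensitivity of dynamical systems to Banach space parameters. *J. Math. Anal. Appl.* 2006; 323: 146–161.
13. Pontryagin LS, Boltyanskii VG, Gamkrelidze RV, Mishchenko EF. *The Mathematical Theory of Optimal Processes*. Interscience, 1962.
14. Eggleston HG. *Convexity*. Cambridge University Press, 1958.
15. Winkler G. Extreme points of moment sets. *Math. Oper. Res.* 1988; 13: 581–587.
16. Fan K, Glicksberg I, Hoffman AJ. Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.* 1957; 8: 617–622.
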